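# STAKE: A Distortion-Free Agent Watermark with Edit Robustness Linear in the Watermark Potential, above the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reseller who holds an agent's log can delete, insert, rewrite and reorder records, aiming at exactly those that carry a watermark. How many edits can a distortion-free watermark force it to make? We answer in terms of the *potential* $N=\sum_i(1-\|P_i\|_2^2)$, where $P_i$ is the agent's distribution at step $i$. We construct STAKE, a stateful watermark with an ideal random secret key. It chooses actions online, preserves the law of the whole log exactly, and is detected in polynomial time without access to the agent. Fix $\eta\in(0,\frac12]$ and let the number of records $n$ be large. Except with probability $1/n$, a log with $N\ge 2n^{1/2+\eta}$ remains detectable after $\Omega(\eta^2N)$ insertions, deletions and substitutions together with $\Omega(\eta^2N/\log n)$ block moves. This holds for every agent and alphabet, against an unbounded reseller who sees every distribution and every choice. The rate $N/n$ may vanish. For fixed $\eta$, the number of edits is optimal up to a constant for every agent with independent decisions, and the number of moves is optimal up to a constant for uniform binary decisions. No online watermark improves the exponent $1/2$ for all agents. The results are asymptotic, and the constants are not practical.

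## 1 Introduction

An agent's log is long, and little of it is chosen. Most records are observations or forced moves. A watermark that preserves the agent's behavior must live in the few steps where the agent could have acted otherwise. The verifier may not know which steps these are. A reseller who has studied the agent does know, and it also holds the log.

Gao et al. (2026) introduced this adversary and identified a conflict in defending against it. A key derived from position is lost when records are dropped, and a key derived from content is lost when records are rewritten. Their scheme, TRACE, runs one channel for each attack. Its joint-erasure theorem bounds the expected score under three restrictions: all decision records survive, every scored decision has entropy above a floor, and the attacked steps are selected independently of the realized scores. They leave score-adaptive attacks open.

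Behind that theorem is a question about all watermarks: *what is the largest number of edits that a provider can force on a fully informed log-holder?* There is a natural ceiling. If decisions are independent, the reseller can overwrite the log with an independent run. This changes about $N=\sum_i(1-\|P_i\|_2^2)$ records and removes any watermark. We show that a constant fraction of this ceiling is attainable, for arbitrary agents, once $N$ is polynomially larger than $\sqrt n$. One content-keyed channel suffices.

The standard methods fall short for different reasons. With position keys, the usual detection exponent is of order $N^2/n$, and a search over alignments must be paid out of it. With exact content keys, a context needs about $\log n$ random bits to avoid repeating. One edit per context then removes the signal, at a total cost of about $N/\log n$.

**Our approach.** We derive keys from the locality-sensitive hash for edit distance of McCauley (2021). A context survives $k$ edits with probability $2^{-O(k)}$, however long it is. So a context containing $\Theta(\log n)$ free choices survives a proportional number of edits with probability $n^{-\gamma}$, for a small $\gamma$.

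Such a weak signal invites cancellation. Gao et al. observed that substituting a rejected action drives a score *below* its null mean. A reseller could damage most contexts, then plant rejected actions after a few intact ones, and duplicate those passages. Our main idea prevents this. The sampler raises its stake by a factor $\sqrt2$ at successive choices, and the detector weights each hashed string by the *square root* of its number of occurrences. Gains and losses then telescope. On every log the reseller could write, a sequence of bets loses at most a negligible amount (Lemma B.5).

**Contributions.**

- We construct a stateful, online, exactly distortion-free watermark with an exact Gaussian null law (Section 4, Theorem 5.1).
- For large $n$ and $N\ge2n^{1/2+\eta}$, we prove that erasure costs $\Omega(\eta^2N)$ adaptive edits. A local version covers truncation, splicing and reordering (Theorem 5.3, Corollary 5.4).
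- One sampler gives this guarantee simultaneously for up to $n^{\eta/4}$ views of the log, such as its tool names and its tag sequence, in each view that has enough potential (Theorem 5.5).
- We show that the linear dependence on $N$, the exponent $1/2$ and the logarithmic price of a block move cannot be improved in general (Theorem 5.6).

## 2 Related Work

**Watermarking LLM text.** Kuditipudi et al. (2023) introduced distortion-free watermarks detected by alignment with a position-indexed key. Our $N/n$ is the predictable version of their *watermark potential*. Their detection exponents are quadratic in this rate. Christ, Gunn and Zamir (2024) wait for a context to accumulate entropy before using it as a seed. We borrow that idea, although their detector needs an intact passage. Choosing between two independent draws appears in Dathathri et al. (2024) and Mazor et al. (2026), and the former also skip repeated contexts. SemStamp (Hou et al., 2024) uses locality-sensitive hashing of semantic embeddings.

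**Worst-case edits.** The strongest guarantees we know come from pseudorandom codes (Christ and Gunn, 2024). Golowich and Moitra (2024) tolerate a constant edit rate with a polynomially large alphabet and logarithmic entropy per token. For binary models of constant entropy rate $\delta$, Christ et al. (2025) tolerate edit rate $\widetilde\Omega(\delta^7)$. Mazor et al. (2026) tolerate $\widetilde\Omega(\delta^4)$ when a constant fraction $\delta$ of the tokens have a bit of empirical entropy. The last two results rest on permuted-codes conjectures.

For comparison, if a fraction $\delta$ of the steps have no action of probability above $1/2$, then $N\ge\delta n/2$. We then tolerate edit rate $\Omega(\delta)$, even for $\delta=n^{-0.49}$. To our knowledge, linear dependence was not known for any distortion-free watermark with a model-agnostic detector, stateful or not. The cited schemes do have properties that ours lacks. They are stateless and undetectable over any polynomial number of outputs, and that of Christ et al. resists an attacker who holds the key.

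**Watermarking agent behavior.** AgentMark (Huang et al., 2026) embeds identifiers by distribution-preserving sampling. SeqWM (An et al., 2026) keys on recent actions and is evaluated under random deletion. TRACE (Gao et al., 2026) is the source of our threat model and of the idea of marking several invariants of one log. We do not analyze its detector.

**Hashing under edit distance.** Our hash and Lemma B.2 are adapted from McCauley (2021), who builds on Chakraborty, Goldenberg and Koucký (2016). Square-root damping of repeated features is familiar in image retrieval (Jégou et al., 2009). Its combination with growing stakes to prevent adversarial cancellation appears to be new.

## 3 Problem Formulation and Threat Model

We write $\lg=\log_2$, $x[I]$ for the substring on an interval $I$, and $u\preceq u'$ when $u$ is a prefix of $u'$.

### 3.1 Agent Trajectories

Records belong to a finite or countable alphabet $\Sigma$. A log $x\in\Sigma^n$ may consist of many trajectories, listed in the order of generation.

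**Definition 3.1 (Agent).** At step $i$ the agent, together with its environment, forms a distribution $P_i$ on $\Sigma$. It may depend on the past and on fresh randomness. The agent then draws $a_i,b_i$ independently from $P_i$, and the sampler must emit $x_i\in\{a_i,b_i\}$ before the next step. We write $\omega$ for all randomness of the agent and environment, so that $(P_i,a_i,b_i)$ is a function of $\omega$ and $x_1,\dots,x_{i-1}$. The *transcript* is $(\omega,x)$.

An observation is a step at which the environment makes $P_i$ a point mass. No action is executed twice or undone. The *unwatermarked* sampler chooses between $a_i$ and $b_i$ by a fair coin, so that $x_i$ has conditional law $P_i$.

**Definition 3.2 (Forks and potential).** Step $i$ is a *fork* if $a_i\ne b_i$. The *potential* of an interval $I$ is
$$N(I)=\sum_{i\in I}\bigl(1-\|P_i\|_2^2\bigr),\qquad N=N([n]).$$

Each summand is the conditional probability of a fork. The potential is in general random.

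### 3.2 Threat Model

**Provider.** The sampler holds the key and may keep state. The detector receives the key, the parameter $n$ and a nonempty released log $y$. It has no distributions, candidate sets, task identifiers or execution record.

**Assumption 3.3 (Ideal key).** The key consists of tables with independent random entries, independent of $\omega$. Gaussian entries are exact real numbers.

This is the usual idealization of a pseudorandom function. The algorithms read only polynomially many entries in expectation.

**Reseller.** The reseller is computationally unbounded. It may choose the tasks adaptively, as part of the environment. After the run it sees the whole transcript, including every $P_i$ and every rejected draw, and outputs $y$. A reseller with *$b$ bits of leakage* may also ask, after the run, $b$ adaptive yes/no questions about the key. Calls to an accept/reject detector are one example.

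### 3.3 Attack Classes

An *edit* inserts, deletes or substitutes one record of any kind. Let $\mathrm{ed}$ be the corresponding distance. A *block move* cuts out a substring and reinserts it elsewhere. To treat these attacks together with truncation and splicing, put
$$\mathrm{dist}(u,y)=\min\{\mathrm{ed}(u,u'):u'\text{ is a possibly empty substring of }y\}.$$
Cutting an optimal alignment shows that
$$\mathrm{dist}(u_1u_2,y)\ge\mathrm{dist}(u_1,y)+\mathrm{dist}(u_2,y).\tag{1}$$

**Definition 3.4 (Cost).** For a family $\mathcal I$ of disjoint intervals of $[n]$, let
$$N(\mathcal I)=\sum_{I\in\mathcal I}N(I),\qquad \mathrm{cost}(\mathcal I,y)=\sum_{I\in\mathcal I}\bigl(\mathrm{dist}(x[I],y)+\lg n\bigr).$$

The pieces $x[I]$ may appear in $y$ in any order, surrounded by anything.

## 4 The STAKE Scheme

The parameters depend only on $n$:
$$\ell=4\lceil\lg n\rceil,\qquad B=8\ell,\qquad R=n.$$

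### 4.1 The Key: Edit-Tolerant Addresses

A *hash table* $\rho$ assigns an independent instruction to each $(t,a)\in\mathbb N\times\Sigma$. The instruction is `copy` with probability $1/2$, and `skip` or `stay` with probability $1/4$ each.

The hash $h(u)$ of a string $u$ is computed by a scan that starts at its first letter. At tick $t=1,2,\dots$, with the pointer on the letter $a$, the scan follows $\rho(t,a)$:

- `copy`: output $a$ and advance;
- `skip`: output $\bot$ and advance;
- `stay`: output $\bot$ and do not advance.

Here $\bot\notin\Sigma$. The scan ends when the pointer leaves $u$, which happens almost surely. Note that $u\preceq u'$ implies $h(u)\preceq h(u')$.

The key contains $R$ independent tables $\rho_r$, with hashes $h_r$. An *address* is a pair $(r,\sigma)$, where $r\in[R]$ and $\sigma$ is a nonempty string over $\Sigma\cup\{\bot\}$. The key also contains an independent standard Gaussian $G(r,\sigma)$ for every address. We write $\delta_{r,\sigma}$ for the coordinate vector of an address.

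### 4.2 The Sampler: Growing Stakes

Cut the log immediately after every $B$-th fork. This gives *chunks* $C_1,C_2,\dots$, and a chunk is *complete* if it has $B$ forks. *Phrase* $j$ is $C_j\cup C_{j+1}\cup C_{j+2}$. Let $S_j$ be the set of multiples of $B$ in $C_j$. The *threads* of phrase $j$ are the pairs $(r,s)\in[R]\times S_j$. A thread starts in $C_j$, gathers randomness in $C_{j+1}$, and bets in $C_{j+2}$.

If step $i$ is not a fork, the sampler emits $a_i$. At a fork it proceeds as follows, with $w_i=0$ and only step 3 performed in the first two chunks.

1. Suppose $i\in C_{j+2}$. For each thread $(r,s)$ of phrase $j$, compute $\sigma=h_r(x[s..i-1])$. The fork is *visible* to the thread if $\rho_r(|\sigma|+1,a_i)$ and $\rho_r(|\sigma|+1,b_i)$ are both `copy`. A thread *bets* at the first $\ell$ forks of $C_{j+2}$ visible to it. The addresses of the bet are $(r,\sigma a_i)$ and $(r,\sigma b_i)$.

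2. Set
$$w_i=\frac1{\sqrt{2R|S_j|}}\sum_{\text{threads betting at }i}2^{(q-\ell)/2}\bigl(\delta_{r,\sigma a_i}-\delta_{r,\sigma b_i}\bigr),\tag{2}$$
where this is the thread's $q$-th bet. If an address in this sum occurs twice among all bets up to and including step $i$, declare a *clash* and set $w_i=0$ instead. In either case $\|w_i\|\le1$.

3. Draw a private standard Gaussian $\gamma_i$ and let
$$\varepsilon_i=\operatorname{sign}\Bigl(\langle w_i,G\rangle+\sqrt{1-\|w_i\|^2}\,\gamma_i\Bigr).\tag{3}$$
Emit $a_i$ if $\varepsilon_i=1$, and $b_i$ otherwise.

Every quantity used is available at step $i$. By the clash rule, the vectors $w_i$ have disjoint supports.

### 4.3 The Detector: Square-Root Counts

The detector hashes every suffix of $y$ and counts prefixes:
$$m_r(\sigma)=\#\{p\in[|y|]:\sigma\preceq h_r(y[p..|y|])\}.$$
Let $\phi(t)=t^{-1/2}$ for $t\le2n$, and $\phi(t)=0$ for larger $t$. The score is
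$$z(y)=\frac{\langle v,G\rangle}{\|v\|},\qquad v(r,\sigma)=\phi(|\sigma|)\sqrt{m_r(\sigma)}.\tag{4}$$
Computing it takes $O(n^2|y|)$ table and trie operations.

For each $r$ and $t$ we have $\sum_{|\sigma|=t}m_r(\sigma)\le|y|$, with equality at $t=1$. Hence, however repetitive $y$ is,
$$R|y|\le\|v\|^2\le R|y|\,(1+\ln 2n).\tag{5}$$

## 5 Theoretical Analysis

All results on STAKE are under Assumption 3.3. The proofs are in Appendix B.

### 5.1 Utility Preservation

**Theorem 5.1 (Distortion-freeness).** *Conditionally on the hash tables, the transcript of STAKE has exactly the law of the unwatermarked transcript. In particular, it is independent of the hash tables.*

> **Takeaway.** The joint law of all $n$ records is preserved, including the environment's responses and therefore the outcome of every task.

### 5.2 Exact False-Positive Control

If $y$ is independent of the key, then (4) gives $z(y)\sim\mathcal N(0,1)$ exactly. Accepting when $z(y)\ge\theta$ has false-positive rate $1-\Phi(\theta)$. Even a party that has seen the transcript cannot do much better without nearly copying part of it.

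**Proposition 5.2 (Acceptance requires copying).** *For $n\ge2$ and a reseller without leakage, the probability that the following all hold is at most $1-\Phi(\theta)+n^{-4}$: $|y|\le n^2$; $\mathrm{dist}(x[C],y)\ge\ell$ for every complete chunk $C$; and $z(y)\ge\theta$.*

### 5.3 Robustness under the Threat Model

**Theorem 5.3 (Linear cost of erasure).** *For every $\eta\in(0,\frac12]$ there is $n_0(\eta)$ with the following property. Let $n\ge n_0(\eta)$, and take any alphabet, any agent, and any reseller with at most $n^{\eta/2}$ bits of leakage. With probability at least $1-1/n$, the following implication holds. If some family $\mathcal I$ of disjoint intervals satisfies*
$$N(\mathcal I)\ge n^{\eta}\sqrt{|y|}\qquad\text{and}\qquad\mathrm{cost}(\mathcal I,y)\le2^{-15}\eta^2N(\mathcal I),\tag{6}$$
*then $z(y)\ge n^{\eta/3}$.*

The family may depend on the transcript and on $y$. The detector does not search for it. The threshold $n^{\eta/3}$ has false-positive rate at most $\exp(-n^{2\eta/3}/2)$.

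**Corollary 5.4 (Edits and block moves).** *In the same setting, with probability at least $1-1/n$, the following implication holds. If $N\ge2n^{1/2+\eta}$ and $y$ arises from $x$ by $k$ edits and $d$ block moves, in any order, with*
$$k+3d\lg n\le2^{-16}\eta^2N,$$
*then $z(y)\ge n^{\eta/3}$.*

> **Takeaway.** Above the square-root threshold, erasure costs a fixed fraction of the potential. It does not matter how the free choices are spread through the log, or that the reseller knows where they are.

### 5.4 Joint Erasure across Invariants

A *view* is a map $\pi$ from $\Sigma$ to a countable set, applied record by record. It might keep the tool name, a class of paraphrases, or only the role tag. A change that preserves a view costs nothing in that view. The potential $N_\pi$ is defined from the laws of $\pi(a_i)$, and $\mathrm{cost}_\pi$ from $\pi(x)$ and $\pi(y)$.

Given $V$ fixed views, take an independent key for each. Compute $w_i^\pi$ as in Section 4.2 from the projected records, with $w_i^\pi=0$ when $\pi(a_i)=\pi(b_i)$. Apply (3) to $w_i=V^{-1/2}\bigoplus_\pi w_i^\pi$. Let $z_\pi(y)$ be the score (4) of $\pi(y)$ under the key of that view.

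**Theorem 5.5 (All views at once).** *This sampler is distortion-free. Let $\eta\in(0,\frac12]$, $n\ge n_0(\eta)$ and $V\le n^{\eta/4}$, and let the reseller have at most $n^{\eta/2}$ bits of leakage. With probability at least $1-1/n$, every view $\pi$ in which some family satisfies (6), with $N_\pi$ and $\mathrm{cost}_\pi$, has $z_\pi(y)\ge n^{\eta/3}$.*

For example, suppose each decision has one observation, and the provider appends a redundant record to it with probability $1/2$, as in the tally channel of TRACE. Regard this coin as part of the agent. The tag view then has potential $\Omega(n)$. Its mark survives the rewriting of all contents together with $\Omega(n)$ insertions and deletions, including deletions of decision records.

> **Takeaway.** Views do not share the edit budget. To silence all detectors, the reseller must exceed the full budget in every view with enough potential.

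### 5.5 Limits on Every Watermark

Consider any keyed sampler that preserves the joint law of the log and the environment. Let its detector accept each fixed string with probability at most $\alpha$ over the key. Both may be designed for the agent at hand.

**Theorem 5.6 (Optimality).**

*(a) If $P_1,\dots,P_n$ are fixed in advance, a reseller making at most $2N$ substitutions reduces the acceptance probability to at most $\alpha+e^{-N/3}$.*

*(b) For each $\mu\in(0,1]$ there is a binary agent with $\mathbb EN=\mu n/2$ on which, for any online sampler, the unedited log is accepted with probability at most $\alpha+\sqrt{2/n}\;\mathbb EN$.*

*(c) For uniform binary decisions, where $N=n/2$, a reseller making $O(N/\log n)$ block moves and $o(N)$ substitutions reduces the acceptance probability to at most $\alpha+o(1)$.*

These bounds are elementary. They show that Corollary 5.4 has the right form.

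> **Takeaway.** For independent decisions with $N\ge n^{1/2+\Omega(1)}$, the largest number of edits that a distortion-free watermark can withstand is $\Theta(N)$. Knowing the agent improves this by at most a constant factor.

## 6 Conclusion

Deletion and rewriting do not require separate keys when both are charged per record. One content-keyed watermark withstands their adaptive combination, at the optimal order for independent decisions above the square-root threshold. Rewriting that touches every record can be met by marking a view it preserves, provided that view has enough potential.

There are several limitations. The constants and $n_0(\eta)$ are far from practical, and we report no experiments. The sampler keeps state, and one key covers $n$ records. The key must stay secret apart from the stated leakage. For agents whose choices have long deterministic consequences, more than $\Theta(N)$ edits may be tolerable. Finally, we do not know whether the factor $\eta^2$ can be replaced by an absolute constant as $N$ approaches $\sqrt n$.

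# Appendix

## A Map of the Results

Lemma B.1 proves distortion-freeness and reduces detection to a lower bound on one inner product. Lemma B.2 gives two properties of the hash, and Lemma B.3 uses one of them to exclude clashes. Lemma B.4 converts potential into forks. Lemma B.5 shows that no thread contributes noticeably below zero, so it suffices to find threads that contribute positively. Lemmas B.6 and B.7 find them.

We use three standard tail bounds.

- *Hoeffding:* a sum of $m$ independent $[0,1]$ variables falls at least $t$ below its mean with probability at most $e^{-2t^2/m}$.
- *Chernoff:* a sum of independent Bernoulli variables with mean $N$ exceeds $2N$ with probability at most $e^{-N/3}$.
- *Gaussian concentration:* a $1$-Lipschitz function of a standard Gaussian vector falls at least $t$ below its mean with probability at most $e^{-t^2/2}$.

Throughout, "large $n$" depends only on $\eta$.

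## B Supporting Theory and Proofs

### B.1 The Conditional Law of the Score and Proof of Theorem 5.1

For a string $y$ with detector vector $v$, define the *drift*
$$\Delta(y)=\frac1{\|v\|}\sum_{\text{forks }i}\varepsilon_i\langle v,w_i\rangle.$$

**Lemma B.1.** *Given $\omega$ and the hash tables, the successive signs $\varepsilon_i$ are fair coins. If $y$ is a function of the transcript, then for $t\ge0$,*
$$\Pr\Bigl[z(y)\le\sqrt{2/\pi}\,\Delta(y)-t\ \Big|\ \text{transcript, hash tables}\Bigr]\le e^{-t^2/2}.$$

*Proof.* Fix $\omega$ and the tables. The possible runs form a binary tree that branches at forks. Fix a path in this tree, with signs $(e_i)$. The path determines the vectors $w_i$.

Let $\Gamma=(G,\gamma_1,\dots,\gamma_n)$. Extend $w_i$ to a unit vector $\bar w_i$ by placing $\sqrt{1-\|w_i\|^2}$ in the coordinate of $\gamma_i$. The $\bar w_i$ have disjoint supports, so they are orthonormal. The sampler follows the path exactly when $e_i\langle\bar w_i,\Gamma\rangle>0$ at each of its forks, up to a null set. For a path with $f$ forks this has probability $2^{-f}$. This proves the first claim, and Theorem 5.1.

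Now condition on the path, which fixes $y$ and $v$. The variables $e_i\langle\bar w_i,\Gamma\rangle$ are independent half-normals. The component of $\Gamma$ orthogonal to the $\bar w_i$ remains standard Gaussian and is independent of them. Therefore $z(y)$ has the law of
$$\beta_0g_0+\sum_i\beta_i|g_i|,\qquad\beta_i=\frac{e_i\langle v,w_i\rangle}{\|v\|},\qquad\beta_0^2+\sum_i\beta_i^2=1,\tag{7}$$
where $g_0$ and the $g_i$ are independent standard Gaussians. This is a $1$-Lipschitz function with mean $\sqrt{2/\pi}\,\Delta(y)$. ∎

The proof uses only that $w_i$ is determined before the sign at step $i$, that $\|w_i\|\le1$, and that the supports are finite and disjoint.

### B.2 The Hash

Scan two strings with the same table, tick by tick. Call a tick a *mismatch* if the two pointers are on different letters. At any other tick, both scans receive the same instruction and produce the same output.

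**Lemma B.2 (after McCauley).** *Fix strings $u,u'$.*

*(a) The probability that there are at least $M$ mismatches, and that the outputs agree at the first $M$ of them, is at most $4^{-M}$.*

*(b) Suppose $\mathrm{ed}(u,u')\le k<|u|$, and let $u^-$ be $u$ without its last $k$ letters. Then $h(u^-)\preceq h(u')$ with probability at least $16^{-k}$.*

*Proof.* The pointers at tick $t$ depend only on the table entries for earlier ticks. At a mismatch, the two instructions are therefore fresh and independent.

(a) At a mismatch the outputs agree only if neither instruction is `copy`. This has conditional probability $1/4$.

(b) Track the edit distance between the unread suffixes. Removing equal first letters leaves it unchanged. If the first letters differ, then removing one of them, or both, lowers it by one. The required removal is performed by one of the pairs (`skip`, `stay`), (`stay`, `skip`) and (`skip`, `skip`). That pair has conditional probability $1/16$, and it makes both scans output $\bot$.

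At most $k$ such removals are required. So with probability at least $16^{-k}$, the right pair occurs at every mismatch until one scan ends. At that moment the outputs are equal, one unread suffix is empty, and the other has length at most $k$. The common output thus extends $h(u^-)$ and is a prefix of $h(u')$. ∎

### B.3 Two Typical Events

**Lemma B.3 (No clashes).** *For large $n$, a clash occurs with probability at most $n^{-2}$.*

*Proof.* The addresses used by one thread are distinct, because successive bets have increasing lengths. A clash therefore involves threads $(r,s)$ and $(r,s')$ with $s'-s\ge B$.

Remove the last letter from their shared address. What remains is a prefix of $h_r(x[s..n])$. It also equals $h_r(x[s'..i-1])$ for some $i$ such that $[s',i-1]$ contains a complete chunk. So the scans of $x[s..n]$ and $x[s'..n]$ agree in output until the second has passed $B$ forks. We bound the probability of this event for fixed $r,s,s'$.

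Let $M=B/4$. The event implies one of the following:

- $E_1$: the outputs agree through $M$ mismatches;
- $E_2$: the scan from $s'$ passes $B$ forks with fewer than $M$ mismatches.

The table is independent of the transcript, so Lemma B.2(a) gives $\Pr[E_1]\le4^{-M}$.

For $E_2$, condition instead on $\omega$ and the tables, and reveal the fair signs in order. The pointer from $s'$ starts at least $B$ positions ahead. Its lead changes only at mismatches, and by at most one each time. It is therefore strictly ahead up to and including the $M$-th mismatch.

Let $i_q$ be the $q$-th fork at or after $s'$. Put $\chi_q=1$ if $i_q$ does not exist, or if $M$ mismatches occur before the leading pointer reaches $i_q$. Otherwise, let $\chi_q$ indicate that the first tick with the leading pointer at $i_q$ is a mismatch.

Which case applies is determined by the signs before $i_q$. In the last case, so is the letter under the trailing pointer. Given those signs, $x_{i_q}$ is uniform on two distinct letters. Hence $\Pr[\chi_q=1\mid\chi_1,\dots,\chi_{q-1}]\ge1/2$, and $\sum_{q\le B}\chi_q$ stochastically dominates $\mathrm{Bin}(B,1/2)$. On $E_2$ this sum is below $B/4$, so $\Pr[E_2]\le e^{-B/8}=e^{-\ell}$.

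There are at most $Rn^2/2$ triples $(r,s,s')$. Also $4^{-M}\le e^{-\ell}\le n^{-5}$. A union bound completes the proof. ∎

**Lemma B.4 (Potential yields forks).** *With probability at least $1-n^{-2}$, every interval $I$ contains at least $N(I)/2-B$ forks.*

*Proof.* By Theorem 5.1 we may consider the unwatermarked run. Let $f_i$ indicate a fork at step $i$, and let $\nu_i=1-\|P_i\|_2^2$. Given the past and $P_i$, the mean of $e^{-f_i}$ is $1-(1-e^{-1})\nu_i\le e^{-\nu_i/2}$. Thus
$$\mathbb E\exp\Bigl(N(I)/2-\sum_{i\in I}f_i\Bigr)\le1$$
for each fixed $I$. By Markov's inequality and a union bound, the claim fails with probability at most $n^2e^{-B}\le n^{-2}$. ∎

### B.4 The Score Cannot Be Cancelled

Let $L_j=|C_j|$. A phrase is *complete* if its three chunks are, and its length is then $W_j=L_j+L_{j+1}+L_{j+2}\le n$.

Call a thread $(r,s)$ of a complete phrase $j$ *recovered* in $y$ if it places all $\ell$ bets and the chosen address $(r,\sigma)$ of its last bet satisfies $|\sigma|\le2W_j$ and $m_r(\sigma)\ge1$. Let $p_j$ be the fraction of the threads of phrase $j$ that are recovered.

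**Lemma B.5 (No cancellation).** *If no clash occurs, then for every nonempty string $y$,*
$$\Delta(y)\ \ge\ \frac1{\sqrt{|y|(1+\ln2n)}}\sum_{j\text{ complete}}p_j\sqrt{\frac{|S_j|}{W_j}}\ -\ \frac1n.$$

*Proof.* Consider any thread $(r,s)$ of any phrase $j$, and suppose it places $K$ bets, with $1\le K\le\ell$. Let $\sigma_q^+$ and $\sigma_q^-$ be the chosen and rejected strings at bet $q$, and let $t_q$ be their common length. Put
$$m_q=m_r(\sigma_q^+),\qquad m_q^-=m_r(\sigma_q^-),\qquad m_0=|y|,\qquad\lambda_q=2^{(q-\ell)/2}\phi(t_q).$$
By (2) and (4), the thread contributes $(2R|S_j|)^{-1/2}Z$ to $\|v\|\Delta(y)$, where
$$Z=\sum_{q=1}^K\lambda_q\Bigl(\sqrt{m_q}-\sqrt{m_q^-}\Bigr).$$

The strings $\sigma_q^+$ and $\sigma_q^-$ are distinct and have equal length. For $q\ge2$, both extend $\sigma_{q-1}^+$. Hence $m_q+m_q^-\le m_{q-1}$ for all $q\ge1$. By Cauchy–Schwarz, $\sqrt{m_q}+\sqrt{m_q^-}\le\sqrt{2m_{q-1}}$, and so
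$$\sqrt{m_q}-\sqrt{m_q^-}\ \ge\ 2\sqrt{m_q}-\sqrt{2m_{q-1}}.$$

Since $\phi$ is nonincreasing, $\lambda_{q+1}\le\sqrt2\,\lambda_q$. Also $\sqrt2\,\lambda_1\le2\cdot2^{-\ell/2}\le2n^{-2}$. Therefore
$$\begin{aligned}Z&\ge2\lambda_K\sqrt{m_K}+\sum_{q=1}^{K-1}\bigl(2\lambda_q-\sqrt2\,\lambda_{q+1}\bigr)\sqrt{m_q}-\sqrt2\,\lambda_1\sqrt{m_0}\\&\ge2\lambda_K\sqrt{m_K}-2n^{-2}\sqrt{|y|}.\end{aligned}\tag{8}$$

The first term on the last line is always nonnegative. For a recovered thread it is at least $2(2W_j)^{-1/2}$. Summing over all threads gives
$$\|v\|\Delta(y)\ \ge\ \sum_{j\text{ complete}}p_j\sqrt{\frac{R|S_j|}{W_j}}\ -\ n^{-2}\sqrt{|y|}\sum_j\sqrt{2R|S_j|}.$$
Since $\sum_j\sqrt{|S_j|}\le\sum_j|S_j|\le n/B$, the subtracted term is at most $\sqrt{R|y|}/n$. Divide by $\|v\|$, using the upper bound in (5) for the first term and the lower bound for the second. ∎

### B.5 Many Threads Are Recovered

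Call a complete phrase $j$ *balanced* if $\max(L_{j+1},L_{j+2})\le n^{\eta/2}L_j$. Since $L_j\ge B$, we have $|S_j|\ge\lfloor L_j/B\rfloor\ge L_j/(2B)$. So a balanced phrase satisfies
$$|S_j|/W_j\ge n^{-\eta/2}/(6B).\tag{9}$$
Call a balanced phrase *good* for $y$ if its string $u$ has $\mathrm{dist}(u,y)\le(\eta\lg n)/16$. Goodness depends only on the transcript and on $y$.

**Lemma B.6 (Good phrases).** *Let $n$ be large. Suppose that the event of Lemma B.4 holds and that $\mathrm{cost}(\mathcal I,y)\le2^{-15}\eta^2N(\mathcal I)$. Then at least $\eta N(\mathcal I)/(1600\lg n)$ phrases are good.*

*Proof.* Let $g=\lfloor4/\eta\rfloor+3$. We first show that any $g$ consecutive complete chunks contain a balanced phrase.

Number these chunks $1,\dots,g$ and start at chunk $1$. If the phrase starting at the current chunk is unbalanced, move to the longer of the next two chunks. After $t$ moves the current chunk has length at least $n^{t\eta/2}$, so $t\le2/\eta$. Its index is at most $2t+1\le g-2$, so its phrase lies within the $g$ chunks. The walk therefore stops, at a balanced phrase inside the group.

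An interval with $F$ forks contains at least $F/B-2$ consecutive complete chunks. By Lemma B.4, each $I\in\mathcal I$ then contains at least
$$\frac{N(I)}{2gB}-\frac3g-1\ \ge\ \frac{N(I)}{2gB}-2$$
disjoint groups of $g$ consecutive complete chunks. Choose one balanced phrase in each group, and let $Q$ be the number chosen.

We have $g\le5.5/\eta$ and, for large $n$, $B\le33\lg n$. The cost bound gives $|\mathcal I|\le2^{-15}\eta^2N(\mathcal I)/\lg n$. Hence
$$Q\ \ge\ \frac{\eta N(\mathcal I)}{400\lg n}-2|\mathcal I|\ \ge\ \frac{\eta N(\mathcal I)}{800\lg n}.$$

The chosen phrases are disjoint. By (1), their distances to $y$ sum to at most $2^{-15}\eta^2N(\mathcal I)$. So at least half of them have distance at most $1600\cdot2^{-15}\eta\lg n\le(\eta\lg n)/16$. ∎

**Lemma B.7 (Recovery).** *Let $n$ be large and let $y$ be a function of the transcript. Given the transcript, with probability at least $1-ne^{-2\sqrt n}$, every good phrase has $p_j\ge\frac12n^{-\eta/4}$.*

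*Proof.* By Theorem 5.1, the tables remain independent and keep their original law after conditioning on the transcript.

Fix a good phrase $j$ and one of its threads $(r,s)$. Let $u$ be the substring of $x$ from $s$ to the end of the phrase, and let $k=\lfloor(\eta\lg n)/16\rfloor\le\ell$. By (1), some substring $u'$ of $y$ has $\mathrm{ed}(u,u')\le k$. It is nonempty because $|u|>k$. Consider three events.

1. $h_r(u^-)\preceq h_r(u')$, where $u^-$ omits the last $k$ letters of $u$. By Lemma B.2(b), this has probability at least $16^{-k}\ge n^{-\eta/4}$.

2. At least $\ell$ of the first $7\ell$ forks of $C_{j+2}$ are visible to the thread. The scan reaches each fork at a tick whose table entries are fresh. So these forks are visible independently, each with probability $1/4$. By Hoeffding's inequality, the event fails with probability at most $e^{-9\ell/56}\le n^{-0.9}$.

3. $|h_r(u)|\le2W_j$. Each tick advances with conditional probability $3/4$, and $|u|\le W_j$. So this fails with probability at most $\Pr[\mathrm{Bin}(2W_j,3/4)<W_j]\le e^{-W_j/4}\le n^{-1}$.

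Suppose all three hold. The thread places its last bet at one of the first $7\ell$ forks of $C_{j+2}$. At least $\ell\ge k$ records of the phrase follow that fork, so the chosen string is a prefix of $h_r(u^-)$. It is then a prefix of the hash of the suffix of $y$ that starts with $u'$, and its length is at most $2W_j$. The thread is recovered. Thus each thread is recovered with probability at least $n^{-\eta/4}-2n^{-0.9}$.

Recovery of $(r,s)$ depends only on the table $\rho_r$, since bets are defined regardless of clashes. So $p_j$ is an average of $R=n$ independent $[0,1]$ variables. It falls $n^{-1/4}$ below its mean with probability at most $e^{-2\sqrt n}$. Since $\eta\le1/2$, for large $n$ we have
$$n^{-\eta/4}-2n^{-0.9}-n^{-1/4}\ge\tfrac12n^{-\eta/4}.$$
A union bound over at most $n$ phrases completes the proof. ∎

### B.6 Proofs of Theorem 5.3 and Its Consequences

*Proof of Theorem 5.3.* Fix the reseller's private randomness. Each possible sequence of answers to its questions determines an output that is a function of the transcript alone. There are at most $2^{n^{\eta/2}}$ such candidate outputs, and the released log is one of them.

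Fix a candidate $y$. Suppose that some family satisfies (6), that no clash occurs, and that the events of Lemmas B.4 and B.7 hold. Lemmas B.5–B.7 and (9) give, for large $n$,
$$\Delta(y)\ \ge\ \frac{\eta N(\mathcal I)}{1600\lg n}\cdot\frac{n^{-\eta/4}}2\cdot\frac{n^{-\eta/4}}{\sqrt{6B\,|y|(1+\ln2n)}}-\frac1n\ \ge\ \frac{\eta\,n^{\eta/2}}{10^5\lg^2n}.\tag{10}$$
In particular, $\sqrt{2/\pi}\,\Delta(y)\ge2n^{\eta/3}$ for large $n$.

All the conditions just assumed are determined by the transcript and the hash tables. Given these, Lemma B.1 bounds the probability of $z(y)<n^{\eta/3}$ by $\exp(-n^{2\eta/3}/2)$.

The events of Lemmas B.3 and B.4 do not involve the candidate. So the total failure probability is at most
$$2n^{-2}+2^{n^{\eta/2}}\Bigl(ne^{-2\sqrt n}+e^{-n^{2\eta/3}/2}\Bigr)\ \le\ 3n^{-2}\tag{11}$$
for large $n$. ∎

*Proof of Corollary 5.4.* Through the attack, maintain a partition of $x$ into intervals and a partition of the current string into pieces. The two are matched one to one, in some order, with an alignment for each pair. Empty parts are allowed.

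An edit raises the total alignment cost by at most one. A block move makes at most three cuts. Each cut splits one piece, together with its interval and its alignment, at no extra cost. At the end, the nonempty intervals form a family $\mathcal I$ with $N(\mathcal I)=N$ and
$$\mathrm{cost}(\mathcal I,y)\le k+(3d+1)\lg n\le2^{-15}\eta^2N$$
for large $n$. Also $|y|\le n+k\le2n$, so $N\ge n^\eta\sqrt{|y|}$. Thus (6) holds. ∎

*Proof of Theorem 5.5.* The combined vectors $w_i$ have norm at most one and disjoint supports, and each is determined before its sign. So Lemma B.1 applies and gives distortion-freeness.

In each view, the projected draws are conditionally independent with the same law, and the choice between them is a fair coin. The proofs of Lemmas B.3–B.7 therefore apply to the projected records.

The drift of $z_\pi$ is $V^{-1/2}$ times the quantity bounded in (10). It is thus at least $\eta\,n^{3\eta/8}/(10^5\lg^2n)$. Since $3/8>1/3$, the conditional mean of $z_\pi$ still exceeds $2n^{\eta/3}$ for large $n$. Summing (11) over the views gives failure probability at most $3Vn^{-2}\le1/n$. ∎

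### B.7 Proof of Proposition 5.2

Fix the transcript and the reseller's randomness, and suppose that $y$ satisfies the first two conditions. The hash tables retain their original law.

Suppose $\langle v,w_i\rangle\ne0$ for some $i$. Then there are a thread $(r,s)$ of some phrase $j$ and a position $p$ such that $h_r(u)\preceq h_r(y[p..|y|])$, where $u$ runs from $s$ to the end of the complete chunk $C_{j+1}$. The two scans align $u$ with a substring of $y$, at a cost no greater than their number of mismatches. By (1), $\mathrm{dist}(u,y)\ge\ell$. So the outputs agree through $\ell$ mismatches.

By Lemma B.2(a), this has probability at most $4^{-\ell}\le n^{-8}$ for each of at most $n^4$ triples $(r,s,p)$. Outside an event of probability $n^{-4}$, all the coefficients $\beta_i$ at forks in (7) vanish. The score $z(y)$ is then conditionally standard normal. ∎

### B.8 Proof of Theorem 5.6

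(a) Draw $x'\sim P_1\otimes\dots\otimes P_n$, independently of $x$ and the key. It is accepted with probability at most $\alpha$. By distortion-freeness, the number of positions where $x$ and $x'$ differ is a sum of independent Bernoulli variables with total mean $N$. It exceeds $2N$ with probability at most $e^{-N/3}$. The reseller releases $x$ in that case, and $x'$ otherwise.

(b) Define each step using fresh randomness of the environment. With probability $\mu$, let $P_i$ be uniform on $\{0,1\}$. Otherwise, let $P_i$ be a point mass at a uniform bit. Then $\mathbb EN=\mu n/2$.

A distortion-free sampler must emit the forced bit at a point-mass step. Since the sampler is online, the environment's randomness at step $i$ is independent of the key and of $x_1,\dots,x_{i-1}$. Given these, the probability $p$ that $x_i=1$ therefore satisfies $|2p-1|\le\mu$. Its Kullback–Leibler divergence from a fair bit is at most $(2p-1)^2\le\mu^2$.

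By the chain rule, the divergence of the pair (key, $x$) from the key paired with an independent uniform string is at most $n\mu^2$. Pinsker's inequality bounds their total variation distance by $\mu\sqrt{n/2}=\sqrt{2/n}\;\mathbb EN$. The independent string is accepted with probability at most $\alpha$.

(c) Draw an independent uniform $x'\in\{0,1\}^n$. Let $b=\lfloor(\lg n)/3\rfloor$. Cut both $x$ and $x'$ into $d=\lfloor n/b\rfloor$ blocks of length $b$ and a remainder. Let $A_w$ and $A'_w$ count the blocks equal to $w$ in $x$ and in $x'$. Then $\mathbb E|A_w-A'_w|\le\sqrt{2d\,2^{-b}}$.

Match equal blocks of the two strings as far as possible. The expected number of unmatched blocks of $x$ is
$$\tfrac12\sum_w\mathbb E|A_w-A'_w|\le\sqrt{2^bd/2}\le n^{2/3}.$$
By Markov's inequality, it is at most $n^{3/4}$ with probability $1-o(1)$. In that case, at most $d=O(n/\log n)$ block moves and $b(n^{3/4}+1)=o(n)$ substitutions turn $x$ into $x'$. The reseller then releases $x'$, which is accepted with probability at most $\alpha$. Otherwise it releases $x$. ∎
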